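# $\ell_q$-optimization thresholds and the optimal width in Gordon's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for under-determined linear systems often come from Gordon's inequality. It says that the minimum of $\|Ax\|_2$ over a subset $S$ of the unit sphere is at least about $\sqrt m-w(S)$, where $A$ has $m$ Gaussian rows and $w(S)$ is the Gaussian width. For convex cones this is tight. For the non-convex sets of $\ell_q$-optimization, Stojnic [1] found that it can give worse thresholds as $q$ decreases. We ask for the smallest number that can replace $w(S)$ for all $m$. We show that it is, up to a factor $1+\epsilon$ and an additive constant, the Gaussian width of the set of matrices $xx^T/\sqrt2$, $x\in S$. This holds for every $S$, with no restriction on the dimensions, and can halve the number of equations that Gordon's inequality requires. We obtain it from a large deviation inequality which also strengthens the lifted form of Gordon's inequality. As an application, we strictly improve the plain and the lifted sectional threshold bounds for every $0<q\le1$ and every sparsity ratio below $1/2$.

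**Index Terms:** under-determined linear systems; $\ell_q$-minimization; escape through a mesh; Gaussian width.

## 1 Introduction

We consider the system $Ax=A\tilde x$, where $A$ is an $m\times n$ matrix with i.i.d. standard normal entries and $\tilde x$ has at most $k$ nonzero entries. A standard way to look for $\tilde x$ is to solve
$$\min\ \sum_i|x_i|^q\quad\text{subject to}\quad Ax=A\tilde x. \tag{1}$$
In the linear regime, $m/n\to\alpha$ and $k/n\to\beta$. The weak, sectional and strong thresholds describe when (1) recovers, respectively, one given vector, all vectors on a given support, and all $k$-sparse vectors.

In each case recovery follows if the null space of $A$ misses a certain *mesh*, by which we mean a nonempty compact set $S\subset S^{n-1}$. With $h$ a standard normal vector, put
$$\xi_m(S)=\min_{x\in S}\|Ax\|_2,\qquad w(S)=E\max_{x\in S}h^Tx .$$
The null space misses $S$ exactly when $\xi_m(S)>0$.

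### 1.1 $\ell_1$-minimization

For $q=1$, recovery in the linear regime was established in [7, 8], and the weak threshold was found in [9]. Gordon's inequality [10] gives
$$E\xi_m(S)\ge\sqrt m-1-w(S). \tag{2}$$
It was brought to sparse recovery in [11], and in [3] it reproduced the weak threshold. The mesh there generates a convex cone, and for such meshes the transition does occur at $\sqrt m\approx w(S)$ [4, 12].

### 1.2 $\ell_q$-minimization

For $q<1$ the meshes are not convex (see [13, 14] for null space conditions). Stojnic [1] bounded their widths and obtained lower bounds on all three thresholds. His sectional and weak curves first rise and then fall as $q$ decreases, which he attributed to a loss in the method. In [2, 5] he reduced the loss by *lifting*, that is, by applying Gordon's comparison to exponential moments.

Both methods measure $S$ by the linear process $h^Tx$. But $\|Ax\|_2$ depends on $x$ only through $xx^T$. This suggests the following question.

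*Given $S$, what is the smallest number that can replace $w(S)$ in (2) for all $m$?*

Let $\Gamma$ be an $n\times n$ matrix with i.i.d. standard normal entries, and put
$$Y(x)=\frac{x^T\Gamma x}{\sqrt2},\qquad W(S)=\max_{x\in S}Y(x),\qquad \omega(S)=EW(S).$$
We call $\omega(S)$ the *projective width* of $S$. Our answer (Theorem 4) is that, for all $n$ and $S$,
$$\omega(S)\le\sup_{m\ge1}\big(\sqrt m-E\xi_m(S)\big)\le(1+\epsilon)\,\omega(S)+C_\epsilon . \tag{3}$$
It follows from our main result (Theorem 3), which states that for all $r,\gamma\ge0$,
$$P(\xi_m(S)\le r)\le C_\epsilon\,e^{\epsilon(\gamma^2+\omega(S)^2)}\,e^{\gamma r-\Lambda_m(\gamma)}\,Ee^{\gamma W(S)},\qquad \Lambda_m(\gamma)=\int_0^\gamma\sqrt{m+t^2/4}\,dt. \tag{4}$$

To compare this with earlier bounds, let $g$ be an independent standard normal and write $R=x^Tx'$. The process $Y(x)+g/\sqrt2$ has unit variance and covariance $(1+R^2)/2\ge R$. Slepian's lemma therefore gives
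$$\omega(S)\le w(S),\qquad Ee^{\gamma W(S)}\le e^{-\gamma^2/4}\,Ee^{\gamma\max_{x\in S}h^Tx}. \tag{5}$$
Inserting (5) into (3) and (4) returns, to leading order, Gordon's inequality and its lifted form.

Several other works are related.

- In [6], a Slepian argument bounds the *maximum* of $\|Ax\|_2$ over the cube from below by the Sherrington–Kirkpatrick ground state energy. That argument does not apply to the minimum.
- Tropp [15] compares the smallest eigenvalue of a sum of positive semidefinite matrices with that of a Gaussian matrix. For $A^TA$ he obtains the leading terms $m-2\sqrt{mn}$. Our bound corresponds to $(\sqrt m-\omega(S))^2$ and holds for every mesh.
- Multi-level lifting is developed in [16], and free energy formulas for Hopfield and perceptron models have recently been proved [17, 18, 19]. These formulas concern specific configuration spaces with $m$ proportional to $n$. Inequalities (3) and (4) are uniform in $S$, $m$ and $n$.

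Our proof borrows Poisson interpolation from [20], and the Ghirlanda–Guerra identities and ultrametricity from [21, 22, 23]. Evaluating one added constraint on a cascade is a familiar cavity step. The new ingredients are a convexity inequality for that step and a reduction to finite meshes that preserves the leading constant.

Section 2 treats finite meshes, and Section 3 passes to arbitrary ones. Section 4 returns to the $\ell_q$ thresholds, and Section 5 concludes.

## 2 Finite meshes

### 2.1 Finite mesh preliminaries

Let $G$ be a random probability measure on the unit sphere of a Hilbert space. We write $\langle\cdot\rangle$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from $G$, and $R_{ll'}$ for their inner products, called overlaps. The Ghirlanda–Guerra identities are
$$d\,E\langle FR_{1,d+1}^p\rangle=E\langle F\rangle E\langle R_{12}^p\rangle+\sum_{l=2}^dE\langle FR_{1l}^p\rangle, \tag{6}$$
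where $d\ge2$, $p\ge1$, and $F$ is a monomial in the overlaps of the first $d$ samples. We call the absolute difference of the two sides a *defect*.

**Theorem 1** ([22], [23, Ch. 2]). *Suppose that the overlap arrays of a sequence of such measures converge in distribution, and that every defect tends to zero. Then the limiting law of $R_{12}$ is supported on $[0,1]$. If finitely supported laws on $[0,1]$ converge weakly to it, then the off-diagonal overlaps of the Ruelle cascades with these overlap laws converge in distribution to the same limiting array.*

We need two more facts from [23, Ch. 2].

First, take a cascade whose overlap law has distribution function $\zeta$. Let $g$ be a Gaussian field whose covariance is the overlap, completed to unit variance by independent noise inside $\langle\cdot\rangle$. Then $E\log\langle e^{X(g)}\rangle$ is computed by a backward recursion from $1$ to $0$. An interval of length $\Delta$ on which $\zeta$ is constant replaces $X$ by
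$$\zeta^{-1}\log Ee^{\zeta X(\cdot+\sqrt\Delta z)},\qquad z\sim N(0,1),$$
or by the plain expectation if $\zeta=0$. The result is evaluated at $0$.

Second, let $0<y<1$ and let $(u_j)$ be a Poisson process on $(0,\infty)$ with intensity $yu^{-1-y}du$. Let $Z_j>0$ be i.i.d., independent of it, with $EZ_1^y<\infty$. Then, as point processes,
$$(u_jZ_j)\overset d=\big((EZ_1^y)^{1/y}u_j\big). \tag{7}$$
Moreover, $E|\log\sum u_j|<\infty$ and $E\big[\sum u_j^2/(\sum u_j)^2\big]=1-y$.

The next lemma bounds the cost of one row of $A$. Let $g$ be a centered Gaussian field, independent of $G$, whose covariance is the inner product. For $c>0$ put
$$\psi=-E\log\langle e^{-cg(\sigma)^2}\rangle,\qquad \chi=1-E\langle R_{12}^2\rangle,$$
$$f(\chi)=\int_0^1\frac{c\,d\tau}{1+c(\chi+y(1-2\tau))}=\frac1{2y}\log\frac{1+c\chi+cy}{1+c\chi-cy},\qquad D=\frac{(f(\chi)-\psi)_+}{c^2}.$$

**Lemma 1** (One row). *Fix $y\in(0,1)$ and consider measures with $E\langle\mathbf 1\{R_{12}=0\}\rangle\ge y$. Then $D\le3/2$. Moreover, $D\to0$ along any sequence of pairs $(G,c)$ for which $c$ is bounded and every defect tends to zero.*

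*Proof.* As a function of $c$, $\psi$ satisfies $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)=-2\chi$. Its higher derivatives are, up to sign, expected cumulants of $g^2$ under the measure tilted by $e^{-cg^2}$. This tilt decreases the moments of $g^2$, so $|\psi''|\le3$ and $|\psi'''|\le30$. Since $y\le\chi\le1$, we have $f\le c$ and $f\le c-c^2\chi+4c^3$. Hence $D\le\min(3/2,9c)$.

It remains to treat subsequences along which $c$ has a positive limit and the overlap arrays converge. The moments of $U=\langle e^{-cg^2}\rangle\in(0,1]$ are
$$EU^d=E\big\langle\det\big(I+2c(R_{ll'})_{l,l'\le d}\big)^{-1/2}\big\rangle .$$
Also $0\le-\log U\le c\langle g^2\rangle$, which is bounded in $L^2$. So the limits of $\psi$ and $\chi$ are determined by the limit of $c$ and the limiting array.

The limiting overlap law has mass at least $y$ at $0$, and so do the laws obtained by rounding it down to a grid. By Theorem 1, it suffices to prove $\psi\ge f(\chi)$ for a cascade with $\zeta\ge y$ on $[0,1]$.

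Put $b(\tau)=2\int_\tau^1\zeta$. The recursion keeps $X(h)=-ch^2$ quadratic. At level $\tau$ the coefficient of $-h^2$ is $c/(1+cb(\tau))$, and the constant terms add up to minus its integral. Thus
$$\psi=\int_0^1\frac{c\,d\tau}{1+cb(\tau)} .$$
Let $b_1(\tau)=\chi+y(1-2\tau)$. Both $b$ and $b_1$ have integral $\chi$, and $b-b_1$ is nonincreasing because $\zeta\ge y$. By convexity,
$$\psi-f(\chi)\ge-\int_0^1\frac{c^2}{(1+cb_1)^2}\,(b-b_1)\,d\tau .$$
The first factor in the integrand is nondecreasing. The second is nonincreasing with mean zero. By Chebyshev's integral inequality, the right side is nonnegative. ∎

### 2.2 Finite mesh computation

Fix $K\ge1$ and $\delta\in(0,1)$. Let $N$ be large, and let a finite mesh $T$ and a number $\lambda$ satisfy
$$\log|T|\le KN,\qquad 0<\lambda\le K,\qquad m\lambda^2\le KN. \tag{8}$$
We bound $Ee^{-\lambda\xi_m(T)^2}$ by gradually exchanging the process $Y$ for rows of $A$. For a given $\gamma>0$, define $y,c,s,\theta$ by
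$$y=\frac{\delta}{2K},\qquad c=\frac\lambda y,\qquad \gamma=2\sqrt m\sinh s,\qquad\theta=\frac{\sinh s}{y}.$$
Then $\Lambda_m(\gamma)=m(s+\sinh s\cosh s)$.

**Step 1: the interpolation.** Take countably many orthogonal copies of $T$, with points $\sigma=e_j\otimes x$. On them take independent centered Gaussian fields $g_i$, $Y$ and $G_p$, whose covariances are $R$, $R^2/2$ and $R^p$ in terms of the overlap $R$. Let $\pi(t)$ be Poisson with mean $t$. For $0\le t\le m$ and parameters $\kappa_p\in[0,3]$, put
$$H_t(\sigma)=-c\sum_{i\le\pi(t)}g_i(\sigma)^2+2\theta\sqrt{m-t}\,Y(\sigma)+N^{1/3}\sum_{p\ge1}2^{-p}\kappa_pG_p(\sigma),$$
$$Z_j=\sum_{x\in T}e^{H_t(e_j\otimes x)},\qquad\varphi_t=\log\sum_ju_jZ_j .$$
Let $G$ give $\sigma=e_j\otimes x$ a weight proportional to $u_je^{H_t(\sigma)}$.

Given $\pi(t)$, the $Z_j$ are i.i.d. By (7), two samples lie in different copies with probability $y$, so the hypothesis of Lemma 1 holds. Again by (7),
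$$\varphi_t\overset d=\log\sum_ju_j+M(\pi(t)),\qquad M(i)=\frac1y\log E[Z_1^y\mid\pi(t)=i]. \tag{9}$$
Jensen's inequality applied to one extra row gives $-c\le M(i+1)-M(i)\le0$. Consequently
$$v:=\sup_{t,\kappa}E|\varphi_t-E\varphi_t|\le C_y+c\sqrt m\le C_{K,\delta}\sqrt N .$$

**Step 2: the defects are small.** This is the standard perturbation argument of [23, Ch. 3]. Fix $p$ and put $z=2^{-p}N^{1/3}$. The function $\varphi_t$ is convex in $\kappa_p$, with derivative $z\langle G_p\rangle$. Gaussian integration by parts gives
$$\partial_{\kappa_p}E\varphi_t=z^2\kappa_p(1-E\langle R_{12}^p\rangle)\in[0,6z^2].$$
The second derivative is $z^2E\langle(G_p-\langle G_p\rangle)^2\rangle$. Therefore
$$\int_1^2E\langle(G_p-\langle G_p\rangle)^2\rangle\,d\kappa_p\le6.$$
Comparing derivatives with difference quotients of step $\eta\le1$ gives, by convexity,
$$z\int_1^2E\big|\langle G_p\rangle-E\langle G_p\rangle\big|\,d\kappa_p\le12\eta z^2+3v/\eta .$$
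With $\eta=N^{-1/12}$, these two bounds yield
$$z^{-1}\int_1^2E\big\langle|G_p-E\langle G_p\rangle|\big\rangle\,d\kappa_p\le C_{p,K,\delta}N^{-1/12}.$$
Another integration by parts shows that $|E\langle F\,(G_p(\sigma^1)-E\langle G_p\rangle)\rangle|$ equals $z\kappa_p$ times the defect in (6).

From now on let the $\kappa_p$ be independent and uniform on $[1,2]$. We have shown that the average of each defect tends to zero as $N\to\infty$, uniformly in $t,T,m,\lambda,\gamma$.

Let $\bar D$ be the average of $D$ over $\kappa$ and over $t\in[0,m]$. We claim that $\bar D\to0$ with the same uniformity. Otherwise $\bar D\ge\eta_0>0$ along some sequence of instances. Since $D\le3/2$, the set of $(t,\kappa)$ with $D\ge\eta_0/2$ then has probability at least $\eta_0/3$. There are countably many defects, so Markov's inequality lets us pick points in these sets along which all defects tend to zero. As $c\le K/y$, this contradicts Lemma 1.

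**Step 3: integration.** Differentiating the Poisson law, and integrating by parts in $Y$, we get
$$\frac d{dt}E\varphi_t=-\psi-\theta^2\chi\le-\big(f(\chi)+\theta^2\chi\big)+c^2D .$$
The function $f$ is convex on $\{1+c\chi>cy\}$. At the point $\chi_0$ defined by $1+c\chi_0=cy\coth s$ we have $f'(\chi_0)=-\theta^2$ and $yf(\chi_0)=s$. So $\chi_0$ minimizes $f(\chi)+\theta^2\chi$, and
$$my\big(f(\chi_0)+\theta^2\chi_0\big)=ms+m\sinh^2s\,\Big(\coth s-\frac1\lambda\Big)=\Lambda_m(\gamma)-\frac{\gamma^2}{4\lambda}.$$

By Jensen's inequality, the fields $G_p$ increase $E\varphi_t$ by an amount between $0$ and $N^{2/3}$. Write $C_0=E\log\sum u_j$. From (9) and $E|\pi(m)-m|\le\sqrt m$ we obtain
$$y(E\varphi_m-C_0)\ge\log Ee^{-\lambda\xi_m(T)^2}-\lambda\sqrt m,$$
$$y(E\varphi_0-C_0)\le\log Ee^{\gamma W(T)}+y\log|T|+N^{2/3}.$$
We now integrate the differential inequality over $t$ and average over $\kappa$. The total error is at most
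$$y\log|T|+N^{2/3}+\lambda\sqrt m+\frac{m\lambda^2}{y}\bar D\le\frac{\delta N}2+N^{2/3}+\sqrt{KN}+\frac{KN}{y}\bar D .$$
For large $N$ this is at most $\delta N$. Steps 1–3 prove the following theorem.

**Theorem 2** (Finite mesh). *For $K\ge1$ and $\delta\in(0,1)$ there is $N_0$ such that, if $N\ge N_0$ and (8) holds, then for every $\gamma>0$,*
$$\log Ee^{-\lambda\xi_m(T)^2}\le\frac{\gamma^2}{4\lambda}-\Lambda_m(\gamma)+\log Ee^{\gamma W(T)}+\delta N .$$

## 3 General meshes

### 3.1 General mesh preliminaries

We use the following standard results [24, 25], in which $K_0$ is a universal constant.

- *Concentration.* An $L$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{t(F-EF)}\le e^{t^2L^2/2}$ for all real $t$. The function $\xi_m(S)$ is $1$-Lipschitz, and $W(S)$ is $2^{-1/2}$-Lipschitz.
- *Sudakov–Fernique.* Increasing the $L^2$ increments of a centered Gaussian process increases its expected supremum. The same holds when a deterministic function is added to the process.
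- *Matrix deviation.* If $V$ is bounded and contains $0$, then $E\sup_{v\in V}\big|\|Av\|_2-\sqrt m\|v\|_2\big|\le K_0w(V)$.
- *Majorizing measures.* Let $d$ be the $L^2$ distance of a centered Gaussian process. Its expected supremum is within a factor $K_0$ of $\inf\sup_x\sum_{i\ge0}2^{i/2}d(x,T_i)$. The infimum is over subsets $T_i$ of the index set with $|T_0|=1$ and $|T_i|\le2^{2^i}$.

Fix $S$, $\gamma>0$ and $r\ge0$. Write $\omega=\omega(S)$ and
$$N=1+\gamma^2+\omega^2,\qquad B=e^{\gamma r-\Lambda_m(\gamma)}Ee^{\gamma W(S)} .$$
The $L^2$ distance of $Y$ is $d(x,x')=\sqrt{1-(x^Tx')^2}$. So there are sets $T_i\subset S$ as above with
$$\sup_{x\in S}\sum_i2^{i/2}d(x,T_i)\le K_0\sqrt N. \tag{10}$$
We have $\min_\pm\|x\pm z\|_2\le\sqrt2\,d(x,z)$. Using $T_i\cup-T_i$ at level $i+1$ for the process $h^Tx$ on $S\cup-S$ therefore shows that $1+w(S)\le K_1\sqrt N$, with $K_1$ universal.

### 3.2 General mesh computation

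Fix $\epsilon>0$. Our goal is $P(\xi_m(S)\le r)\le C_\epsilon e^{\epsilon N}B$.

**Step 1: easy ranges.** For every mesh $T$ we have $Ee^{\gamma W(T)}\ge e^{\gamma^2/4}$. Also $\Lambda_m(\gamma)\le\gamma\sqrt m+\gamma^2/4$. Hence, for all $r'$,
$$e^{\gamma r'-\Lambda_m(\gamma)}Ee^{\gamma W(T)}\ge e^{-\gamma(\sqrt m-r')}. \tag{11}$$
Put $K_2=2K_1+8$. If $\sqrt m-r\ge K_2\sqrt N$, then (2) and concentration give
$$P(\xi_m(S)\le r)\le e^{-(\sqrt m-r)^2/8}\le e^{-\gamma(\sqrt m-r)}\le B.$$
So we may assume
$$\sqrt m<r+K_2\sqrt N, \tag{12}$$
and then $B\ge e^{-K_2N}$. By enlarging $C_\epsilon$, we may also assume that $N$ exceeds any constant depending on $\epsilon$.

**Step 2: cells.** Let $\delta\le\epsilon/6$ be small in terms of $K_0$ and $K_2$, and put $L=\lceil K_0/\delta^2\rceil$. Choose $i_0$ with $N\le2^{i_0}<2N$. We use only the $L$ levels $i_0\le i<i_0+L$, with radii
$$\rho_i=\delta^2\sqrt N\,2^{-i/2}\le\delta^2 .$$
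By (10), every $x\in S$ has $d(x,T_i)\le\rho_i$ for one of these levels. For $z\in T_i$, write $\rho=\rho_i$ and define
$$C_z=\{x\in S\cup-S:\ x^Tz\ge\sqrt{1-\rho^2}\},\qquad V_z=\{x-(x^Tz)z:\ x\in C_z\},\qquad w_z=w(V_z).$$
(The level is suppressed in this notation.) The cells $C_z$ cover $S$ up to sign. Each $V_z$ contains $0$ and lies in the ball of radius $\rho$.

For $x,x'\in C_z$ we have $x^Tx'\ge1-2\rho^2$. Therefore
$$d(x,x')^2=\tfrac12(1+x^Tx')\|x-x'\|_2^2\ge(1-\rho^2)\|x-x'\|_2^2.$$
Sudakov–Fernique gives $\omega\ge\omega(C_z)\ge\sqrt{1-\rho^2}\,w_z$. In particular,
$$w_z\le2\sqrt N,\qquad\omega(C_z)\ge w_z-\delta\sqrt N. \tag{13}$$
Split $T_i$ into the groups
$$T_{ij}=\{z\in T_i:\ j\delta\sqrt N\le w_z<(j+1)\delta\sqrt N\},\qquad0\le j\le2/\delta,$$
and discard the empty ones. Finally, put $p_0=Le^{-N/(10\delta^2)}$. For small $\delta$ and large $N$ we have $p_0\le B$ and $p_0\le e^{-2N}/4$.

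**Step 3: the matrix $A$ on a cell.** Write $x\in C_z$ as $x=az+v$, where $v\in V_z$ and $a^2+\|v\|_2^2=1$. Let $u=Az/\|Az\|_2$. The restriction of $A$ to $z^\perp$ is independent of $Az$. Its component along $u$ is therefore a standard normal row $h^T$, and its remaining $m-1$ rows form an independent standard normal matrix $A'$. We have
$$\|Ax\|_2^2=(a\|Az\|_2+h^Tv)^2+\|A'v\|_2^2 .$$
Cauchy–Schwarz with the unit vector $(a,\|v\|_2)$ gives
$$\|Ax\|_2\ge a^2\|Az\|_2+a\,h^Tv+\|v\|_2\|A'v\|_2\ge\min(\|Az\|_2,\sqrt m)-U_z,$$
where
$$U_z=\sup_{v\in V_z}(-h^Tv)+\rho\sup_{v\in V_z}\big(\sqrt m\|v\|_2-\|A'v\|_2\big).$$
Here we used that both suprema are nonnegative.

By matrix deviation and (13),
$$EU_z\le w_z+\rho(K_0w_z+\rho)\le w_z+\delta\sqrt N.$$
The function $U_z$ is $2\rho$-Lipschitz in $(h,A')$. So it exceeds its mean by more than $\delta\sqrt N$ with probability at most $e^{-2^i/(8\delta^2)}$. A union bound over the $L$ levels, with at most $2^{2^i}$ centers at level $i$, costs at most $p_0$. Consequently, with $r_j=r+(j+3)\delta\sqrt N$,
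$$P(\xi_m(S)\le r)\le p_0+\sum_{i,j}P\big(\min(\xi_m(T_{ij}),\sqrt m)\le r_j\big). \tag{14}$$

**Step 4: the process $Y$ on a cell.** The variable $\max_{x\in C_z}(Y(x)-Y(z))$ is $\rho$-Lipschitz in $\Gamma$ and has mean $\omega(C_z)$. By (13) and the same union bound, outside an event $\mathcal E$ of probability at most $p_0$,
$$W(S)\ge W(T_{ij})+(j-2)\delta\sqrt N .$$
Concentration gives $Ee^{2\gamma W(T_{ij})}\le e^{2\gamma\omega+\gamma^2}\le e^{2N}$. By Cauchy–Schwarz,
$$E[e^{\gamma W(T_{ij})};\mathcal E]\le e^N\sqrt{p_0}\le\tfrac12\le\tfrac12Ee^{\gamma W(T_{ij})}.$$
Therefore
$$Ee^{\gamma W(T_{ij})}\le2e^{-\gamma(j-2)\delta\sqrt N}\,Ee^{\gamma W(S)}. \tag{15}$$

**Step 5: assembling the bounds.** We claim that each term of the sum in (14) is at most
$$e^{\gamma r_j-\Lambda_m(\gamma)+\delta N}Ee^{\gamma W(T_{ij})}. \tag{16}$$
If $r_j\ge\sqrt m$, then (16) is at least $1$ by (11).

Otherwise take $\lambda=\gamma/(2r_j)$. From $r_j\ge3\delta\sqrt N$ and (12),
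$$\lambda\le\frac1{6\delta},\qquad m\lambda^2\le\Big(1+\frac{K_2}{3\delta}\Big)^2N,\qquad\log|T_{ij}|\le2^LN .$$
So (8) holds with $K$ depending only on $\delta$. Theorem 2 and Markov's inequality give (16), because $\lambda r_j^2+\gamma^2/(4\lambda)=\gamma r_j$.

By (15) and $\gamma\le\sqrt N$, the quantity (16) is at most $2e^{6\delta N}B$. The sum in (14) has at most $L(2/\delta+1)$ terms, and $p_0\le B$. This gives the desired bound. The case $\gamma=0$ is trivial, so we have proved our main theorem.

**Theorem 3** (Escape through a mesh, projective form). *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $m,n\ge1$, all meshes $S\subset S^{n-1}$ and all $r,\gamma\ge0$,*
$$P(\xi_m(S)\le r)\le C_\epsilon\exp\big(\gamma r-\Lambda_m(\gamma)+\epsilon(\gamma^2+\omega(S)^2)\big)\,Ee^{\gamma W(S)}.$$

The answer to our question follows.

**Theorem 4** (The optimal width). *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $m$, $n$, $S$ and $t\ge0$,*
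$$P\big(\xi_m(S)\le\sqrt m-(1+\epsilon)\omega(S)-t\big)\le C_\epsilon e^{-(1-\epsilon)t^2}.$$
*Moreover, $\sqrt m-E\xi_m(S)\to\omega(S)$ as $m\to\infty$ for every fixed $S$. Consequently (3) holds.*

*Proof.* Put $u=\epsilon\omega+t$. We may assume $r=\sqrt m-\omega-u\ge0$. Apply Theorem 3 with $\epsilon^2/8$ in place of $\epsilon$ and with $\gamma=2u$. Since $\Lambda_m(\gamma)\ge\gamma\sqrt m$ and $Ee^{\gamma W(S)}\le e^{\gamma\omega+\gamma^2/4}$, the total exponent is at most
$$-(1-\epsilon^2/2)u^2+\epsilon^2\omega^2/8\le-(1-\epsilon)t^2.$$
Integrating the tail gives the upper bound in (3).

For fixed $n$, the central limit theorem shows that $x^T(A^TA-mI)x/(2\sqrt m)$ converges in law to $Y(x)$, as a continuous process on the sphere. Hence so does $\|Ax\|_2-\sqrt m$. As $Y$ and $-Y$ have the same law, $\sqrt m-\xi_m(S)$ converges in law to $W(S)$. These variables are uniformly integrable by concentration, (2), and $E\xi_m(S)\le\sqrt m$. So their means converge to $\omega(S)$. ∎

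### 3.3 Special cases

#### 3.3.1 Subspaces

Let $S$ be the unit sphere of a $d$-dimensional subspace, and write $\gamma=2\sqrt d\sinh s$. Use (5) and $\|h\|_2\le\mu+\|h\|_2^2/(4\mu)$ with $\mu=\sqrt d\,e^s/2$. This gives
$$\log Ee^{\gamma W(S)}\le\gamma\mu-\frac d2\log\Big(1-\frac\gamma{2\mu}\Big)-\frac{\gamma^2}4=\Lambda_d(\gamma). \tag{17}$$
For $d=m+1$ the null space always meets $S$. So $\Lambda_m(\gamma)$ in Theorem 3 is optimal to leading order for $\gamma$ of order $\sqrt m$.

Theorem 3 thus has an extremal reading. Among meshes that a random subspace of codimension $m$ meets with probability $e^{-o(m)}$, great spheres asymptotically minimize $\log Ee^{\gamma W(S)}$ for every $\gamma$ of order $\sqrt m$.

#### 3.3.2 Sparse vectors

Let $S$ be the set of $d$-sparse unit vectors, with $n/d\to\infty$. Then $w(S)^2\sim2d\log(n/d)$. On the other hand, concentration on each coordinate subspace gives
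$$\omega(S)\le\sqrt d+\sqrt{\log\tbinom nd}\sim\sqrt{d\log(n/d)} .$$
To keep $\xi_m(S)$ above a fixed fraction of $\sqrt m$, Theorem 4 therefore needs asymptotically at most half as many rows as (2).

## 4 $\ell_q$-minimization thresholds

### 4.1 Threshold preliminaries

Let $0<q\le1$. The sectional mesh is
$$S_{sec}=\Big\{x\in S^{n-1}:\ \sum_{i>n-k}|x_i|^q\ge\sum_{i\le n-k}|x_i|^q\Big\}.$$
The strong mesh $S_{str}$ is the union of its images under coordinate permutations. For $\tilde x\ne0$, the weak mesh $S_{weak}(\tilde x)$ is the closure of
$$\{v/\|v\|_2:\ v\ne0,\ \|\tilde x+v\|_q\le\|\tilde x\|_q\}.$$
If the null space of $A$ misses one of these meshes, then (1) succeeds in the corresponding sense [1, 13].

Put
$$\mathcal L_\alpha(a)=\frac1a\int_0^a\sqrt{\alpha+t^2/4}\,dt,\qquad\mathcal L_\alpha(0)=\sqrt\alpha .$$

**Theorem 5** (Weak, sectional and strong thresholds – lower bound). *Let $S_n$ be a sequence of meshes of any of the three types, and let $m/n\to\alpha$. Suppose that for some $a>0$,*
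$$\limsup_{n\to\infty}\frac1{an}\log Ee^{a\sqrt n\,W(S_n)}<\mathcal L_\alpha(a). \tag{18}$$
*Then (1) succeeds in the corresponding sense, except with probability exponentially small in $n$.*

*Proof.* Apply Theorem 3 with $r=0$, $\gamma=a\sqrt n$ and a small $\epsilon$. Use $\omega(S_n)\le\sqrt n$ and $\Lambda_m(a\sqrt n)=an\,\mathcal L_{m/n}(a)$. ∎

By (5), condition (18) holds whenever the width criterion or the lifted criterion holds for the same meshes. We now make it explicit for $S_{sec}$ and show that it is strictly better.

### 4.2 Sectional threshold computation

For $\mu>0$ and $\nu\ge0$, let
$$P_\pm(h)=\max_{t\in\mathbb R}\,(ht-\mu t^2\pm\nu|t|^q).$$
As in [1], adding the two constraints with multipliers gives
$$\sqrt n\max_{x\in S_{sec}}h^Tx\le\mu n+\sum_{i>n-k}P_+(h_i)+\sum_{i\le n-k}P_-(h_i). \tag{19}$$
Let $h_0,h_1$ be independent standard normals, with expectations $E_0,E_1$. For $0<a\le b<2\mu$ and $0<p<1$, define
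$$\Psi_\pm=\frac1a\log E_0\Big(E_1e^{bP_\pm(\sqrt p\,h_0+\sqrt{1-p}\,h_1)}\Big)^{a/b},$$
$$J=\mu+\beta\Psi_++(1-\beta)\Psi_--\frac{ap^2+b(1-p^2)}4 . \tag{20}$$
We extend these to $a=0$ by continuity.

When $b=a$, the value of $J$ does not depend on $p$, and we call it $J_1(a,\mu,\nu)$. The condition $J_1<\mathcal L_\alpha(a)$ is the criterion of [2, Theorem 2], and its case $a=0$ is the sectional criterion of [1]. Let $\alpha_{lift}(\beta)$ be the infimum of those $\alpha$ for which $J_1<\mathcal L_\alpha(a)$ for some parameters with $a>0$. Define $\alpha_{proj}(\beta)$ in the same way, with $J$ in place of $J_1$.

**Step 1: $J$ bounds the left side of (18).** This is Guerra's bound [26], in the form of [27]. By continuity we may assume $b>a$. Put $\gamma=a\sqrt n$ and $\gamma'=b\sqrt n$. Let $(e_i)$ be a Poisson process with intensity $\gamma e^{-\gamma t}dt$. For each $i$, let $(e_{ij})_j$ be an independent one with intensity $\gamma'e^{-\gamma't}dt$.

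Take independent copies $Y_i$ of $Y$, standard normals $g_i,g_{ij}$, and standard normal vectors $h_i,h_{ij}$. Compare the unit variance processes
$$Y_i(x)+\frac{p\,g_i+\sqrt{1-p^2}\,g_{ij}}{\sqrt2}\qquad\text{and}\qquad\big(\sqrt p\,h_i+\sqrt{1-p}\,h_{ij}\big)^Tx .$$
Both covariances vanish for different $i$. For equal $i$ they are $(R^2+Q^2)/2$ and $QR$, where $R=x^Tx'$ and $Q\in\{p,1\}$. The first is never smaller. So, after $e_i+e_{ij}$ is added, the first process has the smaller expected supremum.

For i.i.d. $X_i$ we have $\max_i(e_i+X_i)\overset d=\max_ie_i+\gamma^{-1}\log Ee^{\gamma X_1}$. Apply this at both levels and cancel a common constant, which is finite because $\gamma<\gamma'$. The result is
$$\frac1\gamma\log Ee^{\gamma W(S)}+\frac{\gamma p^2+\gamma'(1-p^2)}4\le\frac1\gamma\log E_0\Big(E_1e^{\gamma'\max_{x\in S}(\sqrt p\,h_0+\sqrt{1-p}\,h_1)^Tx}\Big)^{\gamma/\gamma'},$$
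where $h_0,h_1$ now denote vectors. Inserting (19) proves the claim.

**Step 2: the lifted optimum is attained.** Let $0<\beta<1/2$ and $\alpha_*=\alpha_{lift}(\beta)$. Recovery needs $m\ge k$, so $\alpha_*\ge\beta$. Also $J_1(0,\frac12,0)=1$, and its derivative in $\nu$ is $(2\beta-1)E|h_0|^q<0$. Hence $\alpha_*<1$.

Take $\alpha_l\downarrow\alpha_*$, with parameters satisfying $J_1<\mathcal L_{\alpha_l}(a)$. We show that these parameters are bounded. Fix $\sigma_\pm>0$ such that
$$\beta\sigma_+^2+(1-\beta)\sigma_-^2=1,\qquad\beta\sigma_+^q\ge(1-\beta)\sigma_-^q.$$
Choose $t=h/a$ in $P_\pm$, and use $N(0,a^2\sigma_\pm^2)$ as the trial law of $h$ in the Gibbs variational principle. This gives
$$J_1\ge\frac a4+\frac{\log a-C}a,\qquad\text{whereas}\qquad\mathcal L_{\alpha_l}(a)\le\frac a4+\frac{\alpha_l\log a+C}a\quad(a\ge1).$$
Since $\alpha_*<1$, $a$ is bounded. Choosing $t=1$ in $P_+$ and $t=0$ in $P_-$ gives $J_1\ge(1-\beta)\mu+\beta\nu-a/4$. So $\mu$ and $\nu$ are bounded too.

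By Fatou's lemma (and Jensen's inequality if $a\to0$), a limit point satisfies
$$J_1(a,\mu,\nu)\le\mathcal L_{\alpha_*}(a),\qquad a\ge0 .$$
Since $P_+(h)\ge h^2/(4\mu)$, finiteness forces $\mu>a/2$. The calculation in (17) shows that $\min_\mu J_1(a,\mu,0)=\mathcal L_1(a)$. So $\nu>0$.

As a function of $\mu\in(a/2,\infty)$, $J_1$ diverges at both ends, and we replace $\mu$ by a minimizer. For almost every $h$ we have $\partial_\mu P_\pm=-(P_\pm')^2$. Stationarity therefore reads
$$\beta\,\frac{E(P_+')^2e^{aP_+}}{Ee^{aP_+}}+(1-\beta)\,\frac{E(P_-')^2e^{aP_-}}{Ee^{aP_-}}=1. \tag{21}$$

**Step 3: the second level helps.** We use a form of the de Almeida–Thouless instability. Put $\eta=1-p$, and let $\mathrm{Ent}_1$ denote entropy with respect to $h_1$. At $b=a$,
$$\partial_b\Psi_\pm=\frac{E_0\,\mathrm{Ent}_1(e^{aP_\pm})}{a^2\,Ee^{aP_\pm}} .$$
For $a=0$, read $a^{-2}\mathrm{Ent}_1(e^{aP})$ as $\frac12\mathrm{Var}_1P$. The Gaussian logarithmic Sobolev inequality, or the Poincaré inequality if $a=0$, says that
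$$\Delta_\pm(h_0):=\tfrac12E_1(P_\pm')^2e^{aP_\pm}-\frac{\mathrm{Ent}_1(e^{aP_\pm})}{\eta a^2}\ge0 .$$

Because $\nu>0$, the even convex function $P_+$ has a corner at $0$. Its one-sided slopes there are $\pm t_0$, where $t_0=(\nu q/2\mu)^{1/(2-q)}>0$. Fix $z\in[0,1]$, set $\sqrt p\,h_0=\sqrt\eta\,z$, and let $\eta\to0$. Dominated convergence gives
$$\Delta_+(h_0)\to\tfrac12e^{aP_+(0)}t_0^2\,\big(1-\mathrm{Var}|z+h_1|\big)>0 .$$
By Fatou's lemma in $z$, $E_0\Delta_+\ge c\sqrt\eta$ for small $\eta$, with $c>0$. Together with (21), this gives, at $b=a$ and for some $c'>0$,
$$\partial_bJ\le\frac\eta2-c'\eta^{3/2}-\frac{2\eta-\eta^2}4=-c'\eta^{3/2}+\frac{\eta^2}4 .$$
This is negative for small $\eta$. So $J<\mathcal L_{\alpha_*}(a)$ for $b$ slightly above $a$. By continuity, the strict inequality survives a small decrease of $\alpha_*$ and, if $a=0$, a small increase of $a$.

Steps 1–3 and Theorem 5 give the following.

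**Theorem 6** (Sectional threshold – improved lower bound). *Let $0<q\le1$ and $0<\beta<1/2$. If $\alpha>\alpha_{proj}(\beta)$, then (1) recovers all vectors on a given support of size $k$, except with probability exponentially small in $n$. Moreover,*
$$\alpha_{proj}(\beta)<\alpha_{lift}(\beta).$$
*In particular, none of the sectional curves of [1, 2] with $0<q\le1$ is the exact threshold at any such $\beta$.*

### 4.3 Special case: $q=0$

For $q=0$ all three meshes consist of $2k$-sparse vectors. By (17) and a sum over supports, the left side of (18) is at most $\mathcal L_{2\beta}(a)+(\log2)/a$. For $\alpha>2\beta$, the quantity $a(\mathcal L_\alpha(a)-\mathcal L_{2\beta}(a))$ tends to infinity with $a$. Theorem 5 therefore reaches the exact sectional and strong threshold $\alpha=2\beta$, as the lifted sectional bound of [2] also does.

## 5 Conclusion

The optimal width in Gordon's inequality is, to leading order, the Gaussian width of $\{xx^T/\sqrt2:x\in S\}$. The same replacement is valid for exponential moments. It bounds the probability that a random subspace meets an arbitrary mesh in terms of one Gaussian supremum, to which comparison inequalities and Guerra's bounds apply. For $\ell_q$-minimization it contains the earlier criteria and strictly improves the sectional ones.

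Two limitations remain. The optimality in (3) is over all $m$ at once, so for a particular $m$ and mesh the bound need not be attained. In particular, we do not claim that $\alpha_{proj}$ is the exact threshold. Also, $C_\epsilon$ is not explicit, because Lemma 1 is used through compactness.
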